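\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{claimproof}
  {\noindent\textit{Proof of the claim.}}
  {\hfill$\blacktriangleleft$\par\medskip}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\greedyAV}{\textsc{GreedyAV}\xspace}
\newcommand{\greedyCost}{\textsc{GreedyCost}\xspace}
\newcommand{\phragmen}{\textsc{Phragm\'en}\xspace}
\newcommand{\equalShares}{\textsc{Equal-Shares}\xspace}
\newcommand{\NP}{\textsf{NP}\xspace}
\newcommand{\Pol}{\textsf{P}\xspace}
\newcommand{\calS}{\mathcal{S}}

\title{Simpler Proofs for Candidate Control\\
under Four Participatory Budgeting Rules}
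\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faliszewski et al.\ classified the complexity of constructive and
destructive control by adding or deleting projects under four
participatory budgeting rules. We give a short, self-contained proof of
their whole classification. A single construction shows that all eight
problems for \phragmen and \equalShares are \NP-complete with unit costs
(ties are broken by a given order, as in the original work). On its
elections, both rules just pick disjoint triples of voters from a list.
For \greedyAV and \greedyCost, one reduction from \textsc{Partition}
gives \NP-completeness with two voters and binary costs, and one
shortest-path computation solves weighted control in polynomial time when
the costs are all equal or encoded in unary.
\end{abstract}

\section{Introduction}

In participatory budgeting, the residents of a city vote on proposed
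projects, and a voting rule decides which of them to fund from a limited
budget~\cite{RSM}. The rules \greedyAV and \greedyCost rank the projects
once and fund them in this order whenever the money suffices. The
proportional rules \phragmen~\cite{BFJL,LCG} and
\equalShares~\cite{PS,PPS} instead hand virtual money to the voters and
let them buy the projects they approve. Under all four rules, the fate of
a project depends on which other projects are on the ballot.

\paragraph{Candidate Control.}
Control problems ask whether adding or deleting a limited number of
candidates can make a given candidate win~\cite{BTT} or lose~\cite{HHR};
for sequential committee rules of the Thiele type, see Yang~\cite{Yang}.
Faliszewski et al.~\cite{FJK} used these problems to measure how close a
losing project came to being funded. Their main theoretical result is the
classification in Table~\ref{tab:overview}. Schierreich and
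Sornat~\cite{SS} later studied parameterized complexity and approximation
for the two greedy rules.

The difficult part of the classification concerns the proportional rules.
The proof in~\cite{FJK}, which is the only one we know of, uses four
constructions for the eight problems. Three of them are for \phragmen, and
their analyses follow the voters' balances over time. The fourth, for
\equalShares, builds on a reduction of Janeczko and
Faliszewski~\cite[Theorem~3.4]{JF} and on its correctness proof. That
reduction has seven groups of voters and seven groups of candidates, and
it uses preliminary purchases to tune the balances.

\paragraph{Contributions.}
We reprove all of Table~\ref{tab:overview}, that is, Theorems~1--10 and
Proposition~1 of~\cite{FJK}, with all the restrictions stated there. (We
do not revisit the experiments of~\cite{FJK} or its remark on counting
solutions.) Our main contribution is one construction that replaces the
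four above. Every project has three supporters, and \emph{every} triple of
voters supports some project. Both proportional rules then spend the whole
budget in one pass through the tie-breaking order, during which every
balance is either $1/3$ or $0$. The reduction itself is therefore only
about disjoint triples, and it serves both rules, both goals, and both
operations.

Several ingredients come from earlier work. Fitzsimmons, Hassan, and
Hemaspaandra~\cite[Theorem~12]{FHH} observed that with three supporters
per candidate and balances of $1/3$, \equalShares computes a
lexicographically first maximal independent set. They used this to show
that computing its outcome is \Pol-hard, and they proved \Pol-hardness for
\phragmen too. Reductions in which a sequential rule first buys disjoint
sets appear in~\cite{FGK,JF}. Guard-projects, their protection by copying,
and the use of two rival projects for the two goals are all
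in~\cite{FJK}. What we add are the projects for all triples, which make
the two rules coincide after every allowed control action, and a
five-voter gadget that tests whether the funded sets form a cover.

For the greedy rules, our changes are smaller. The reduction keeps the
voters and guards of~\cite{FJK}, but starting from \textsc{Partition}
removes the encoding of sets by digits used in~\cite{FJK,SS}. The
algorithm is the dynamic program of~\cite{FJK}. Stated as a shortest-path
problem, it covers the three algorithmic results of that paper at once.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & \texttt{unit} & \texttt{unary} & \texttt{binary}\\
\midrule
\greedyAV, \greedyCost & \Pol & \Pol & \NP-complete\\
 & {\small[Thms.~\ref{thm:algdel}, \ref{thm:algadd}]}
 & {\small[Thms.~\ref{thm:algdel}, \ref{thm:algadd}]}
 & {\small[Thms.~\ref{thm:greedydel}, \ref{thm:greedyadd}]}\\
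\midrule
\phragmen, \equalShares & \NP-complete & \NP-complete & \NP-complete\\
 & {\small[Thms.~\ref{thm:propdel}, \ref{thm:propadd}]}
 & {\small[Thms.~\ref{thm:propdel}, \ref{thm:propadd}]}
 & {\small[Thms.~\ref{thm:propdel}, \ref{thm:propadd}]}\\
\bottomrule
\end{tabular}
\caption{The classification of Faliszewski et al.~\cite{FJK}, with
pointers to our proofs. The columns refer to costs that are all equal,
encoded in unary, and encoded in binary. Each entry holds for deletion and
addition, and for both goals. The polynomial-time entries also hold for
weighted control with binary weights.}
\label{tab:overview}
\end{table}

\section{Preliminaries}

We use the model of~\cite{FJK}. An \emph{election} $E=(P,V,B)$ has a set
$P$ of $m$ projects, a set $V$ of $n$ voters, and an integer budget $B$.
A project $c$ has a positive integer cost $\cost(c)\le B$ and a set
$A(c)\subseteq V$ of \emph{supporters}, the voters who approve it. We
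write $\cost(X)$ for the total cost of a set $X$ of projects. A rule $f$
returns a set $f(E)$ of \emph{funded} projects. Ties go to the earliest
project in a linear order that is given with the election.

\begin{description}
\item[\greedyAV.] The projects are processed by non-increasing $|A(c)|$.
Each one is funded if it fits in the remaining budget, and skipped
otherwise.

\item[\greedyCost.] The same, with $|A(c)|/\cost(c)$ in place of $|A(c)|$.

\item[\phragmen.] The voters start with no money, and each earns it
continuously at rate one. As soon as the supporters of an unfunded project
together hold its cost, it is funded and their balances drop to zero.
Projects that no longer fit in the remaining budget are discarded. This
continues for as long as some project can still be funded.

\item[\equalShares.] Each voter $v$ starts with balance $b_v=B/n$. An
unfunded project $c$ is \emph{$q$-affordable} if
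$\sum_{v\in A(c)}\min\{b_v,\,q\cdot\cost(c)\}=\cost(c)$. The rule
repeatedly funds a project that is $q$-affordable for the least $q$, and
each supporter pays his or her term of this sum. It stops when no project
is affordable.
\end{description}

\paragraph{Control Problems.}
The input consists of an election $E$, a distinguished project $p\in P$,
and an integer $r$. The \emph{constructive} goal is to have $p$ funded,
and the \emph{destructive} goal is to have $p$ not funded. In $E$ itself
the goal is not met. In $f$-CCDC (constructive) and $f$-DCDC
(destructive), we ask if the goal can be met by deleting at most $r$
projects other than $p$. In $f$-CCAC and $f$-DCAC, the projects in $P$ are
called \emph{standard}, and we ask if the goal can be met by adding at most
$r$ projects from a given set $Q$ of \emph{spoilers}, whose costs,
supporters, and tie-breaking positions are known. In the \emph{weighted}
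variants, each project $c$ has a nonnegative integer weight $\omega(c)$,
and $r$ bounds the total weight of the deleted or added projects.

All four rules run in polynomial time (under the last two, a round
multiplies the common denominator of the balances by at most $n$). So all
these problems are in \NP, and we only need to prove hardness.

\paragraph{Computational Problems.}
The only outside results that we use are the \NP-completeness of the
following two problems~\cite{GJ}.

\begin{definition}
In \textsc{Partition}, we are given positive integers $a_1,\dots,a_k$,
encoded in binary, whose sum is an even number $2t\ge2$. We ask if some of
them sum to $t$.
\end{definition}

\begin{definition}
In \textsc{Exact Cover by 3-Sets} (X3C), we are given a set $U$ of
$3N\ge3$ elements and a list $\calS$ of three-element subsets of $U$. We
ask if $\calS$ contains an \emph{exact cover}, that is, pairwise disjoint
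sets whose union is $U$.
\end{definition}

\section{Deleting Projects}

This section contains all our constructions. We analyze them in a form
that also applies to adding projects. The main idea is already visible
with three projects.

\begin{example}\label{ex:toy}
Take voters $1,\dots,6$, budget $2$, and three unit-cost projects whose
sets of supporters are, in tie-breaking order, $\{1,2,4\}$, $\{1,2,3\}$,
and $\{4,5,6\}$. Under \equalShares, each voter holds $1/3$. The first
project empties the accounts of its supporters, which blocks the other
two. If we delete it, then the other two are funded, and they form an
exact cover of the voters. \phragmen makes the same purchases at time
$1/3$. However, in the original election it has budget left at that point,
so it later buys the third project as well. In Section~\ref{sec:propdel}
we remove this difference by making sure that no budget is left.
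\end{example}

\subsection{\greedyAV and \greedyCost}

We begin with hardness. A guard-project placed just before $p$ lets us
test whether the earlier projects cost exactly a prescribed amount.

\begin{theorem}\label{thm:greedydel}
For \greedyAV and \greedyCost with costs encoded in binary, both CCDC and
DCDC are \NP-complete, even if $|V|=2$ and regardless of the tie-breaking
order.
\end{theorem}

\begin{proof}
Let $a_1,\dots,a_k$, with sum $2t$, be an instance of \textsc{Partition}.
We create $k$ \emph{number-projects} of costs $a_1,\dots,a_k$, approved by
both voters; $k+1$ \emph{guard-projects} of cost $t+1$, approved by the
first voter only; and the project $p$, approved by nobody. We set $r=k$ and
\[
(B,\cost(p))=
\begin{cases}
(2t,\ t) & \text{for the constructive goal,}\\
(2t+1,\ 1) & \text{for the destructive goal.}
\end{cases}
\]

\begin{claim}\label{clm:partition}
Suppose that the projects present are $p$, at least one guard-project, and
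a set $X$ of number-projects. Then the goal is met if and only if
$\cost(X)=t$.
\end{claim}

\begin{claimproof}
As $2/a_i\ge 1/t>1/(t+1)>0$, both rules process $X$ first, the guards
next, and $p$ last. They fund all of $X$, which leaves
$\beta=B-\cost(X)$. Since $\beta<2(t+1)$, at most one guard fits, and the
amount left for $p$ is $\beta\bmod(t+1)$. In the constructive case
$0\le\beta\le2t$, so this amount is at least $t$ exactly if $\beta=t$. In
the destructive case $1\le\beta\le2t+1$, so it is zero exactly if
$\beta=t+1$. Either condition says that $\cost(X)=t$.
\end{claimproof}

Initially $\cost(X)=2t$, so the goal is not met. Deleting at most $k$
projects always leaves a guard, and it can leave any set $X$ of
number-projects. By the claim, control is possible if and only if some of
the numbers sum to $t$.
\end{proof}

If the costs are small or all equal, then the rule can have spent only few
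different amounts before reaching $p$, and we can keep track of them all.

\begin{theorem}\label{thm:algdel}
For \greedyAV and \greedyCost, if the costs are all equal or encoded in
unary, then weighted CCDC and DCDC can be solved in polynomial time, for
any tie-breaking order and even with weights encoded in binary.
\end{theorem}

\begin{proof}
The relative order in which two projects are processed does not depend on
the other projects. So only the projects $c_1,\dots,c_\ell$ that precede
$p$, listed in this order, matter. We build an acyclic digraph in which a
vertex $(j,s)$ means that the rule has spent $s$ on $c_1,\dots,c_j$.
Starting from $(0,0)$, we give each reached vertex $(j-1,s)$ with
$j\le\ell$ two, possibly parallel, outgoing arcs:
\begin{itemize}
\item an arc ``$c_j$ is absent,'' of length $\omega(c_j)$, to $(j,s)$;
\item an arc ``$c_j$ is present,'' of length $0$, to $(j,s+\cost(c_j))$ if
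$s+\cost(c_j)\le B$, and to $(j,s)$ otherwise.
\end{itemize}
Each arc performs one step of the rule. Hence the paths from $(0,0)$ to
the vertices $(\ell,s)$ correspond to the sets
$D\subseteq\{c_1,\dots,c_\ell\}$ of deleted projects, the length of such a
path is the weight of $D$, and $p$ is funded exactly if
$s+\cost(p)\le B$. We compute shortest paths from $(0,0)$ and accept if
some vertex $(\ell,s)$ that meets the goal is at distance at most $r$.

Every $s$ is the cost of a set of projects. So it takes at most
$\cost(P)+1$ values, and at most $m+1$ values if all costs are equal. In
both cases of the theorem, the digraph has polynomial size.
\end{proof}

\subsection{\phragmen and \equalShares}\label{sec:propdel}

We call an election \emph{saturated} if all costs are one, $n=3B$, every
project has exactly three supporters, and every triple of voters is the
set of supporters of at least one project. The \emph{scan} of an election
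goes through the projects in tie-breaking order and takes each project
whose supporters are all \emph{free}, meaning that they support no project
taken so far.

\begin{lemma}\label{lem:scan}
In a saturated election, both \phragmen and \equalShares fund exactly the
projects taken by the scan, and they spend the whole budget.
\end{lemma}

\begin{proof}
Under \equalShares, each voter starts with $B/n=1/3$. Under \phragmen,
nothing can be bought before time $1/3$, and then each voter holds $1/3$.

Suppose that the free voters hold $1/3$ each and the others hold nothing.
Then a project can be paid for exactly if its three supporters are free.
All such projects are tied (under \equalShares, at $q=1/3$), so both rules
immediately fund the first of them. This is the project that the scan
takes next. The purchase empties the three accounts, so the supposition
holds again.

After $j<B$ purchases there are $3(B-j)\ge3$ free voters, and any three of
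them are the supporters of some project. So the purchases go on, with no
time passing under \phragmen, until $B$ projects are funded. At that point
the budget is spent and no voter is free, so neither the rules nor the
scan take anything more.
\end{proof}

It remains to show that controlling the scan is hard. We list the sets of
an X3C instance first. If the sets taken miss an element, then a guard of
that element blocks $p$. In turn, $p$ is the only project that can block a
second project $p'$.

\begin{theorem}\label{thm:propdel}
For \phragmen and \equalShares with a given tie-breaking order, both CCDC
and DCDC are \NP-complete, even if every project has cost one and exactly
three supporters.
\end{theorem}

\begin{proof}
Let $(U,\calS)$ be an instance of X3C with $|U|=3N$. We may assume that
going through $\calS$ and taking each set disjoint from those already
taken does not produce an exact cover. (If it does, we replace the input
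by the three sets of Example~\ref{ex:toy}, which form a yes-instance that
satisfies the assumption.)

The voters are the elements of $U$ and six more voters $v_1,\dots,v_6$. We
set $B=N+2$, so that $n=3B$, and $r=|\calS|$. All projects cost one. In
tie-breaking order, with the set-projects ordered as in $\calS$, they are:
\begin{center}
\begin{tabular}{ll}
\toprule
projects & supporters\\
\midrule
one \emph{set-project} for each $S\in\calS$ & $S$\\
$r+1$ \emph{guard-projects} for each $u\in U$ & $\{u,v_1,v_2\}$\\
the project $p$ & $\{v_1,v_2,v_3\}$\\
the project $p'$ & $\{v_3,v_4,v_5\}$\\
$r+1$ \emph{filler-projects} for each triple $T$ of voters & $T$\\
\bottomrule
\end{tabular}
\end{center}
The distinguished project is $p$ for the constructive goal and $p'$ for
the destructive one. There are $O((r+1)N^3)$ projects, so the construction
takes polynomial time.

\begin{claim}\label{clm:cover}
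Suppose that at most $r$ of these projects are absent. Under either rule:
\begin{enumerate}
\item[(a)] if $p$ is present, then it is funded if and only if the funded
set-projects form an exact cover;
\item[(b)] if $p'$ is present, then it is funded if and only if $p$ is not
funded.
\end{enumerate}
\end{claim}

\begin{claimproof}
Each element still has a guard and each triple still has a filler. In
particular, the election is saturated, so by Lemma~\ref{lem:scan} it
suffices to follow the scan. The set-projects that it takes are pairwise
disjoint and leave $v_1,\dots,v_6$ free. If they cover $U$, then no guard
can be taken, so $p$ is taken if present. If they miss an element $u$,
then some guard is taken, at the latest when the scan reaches a guard of
$u$. After that $v_1$ is not free, so $p$ is not taken. This proves~(a).
Part~(b) holds because $p$ is the only project before $p'$ that shares a
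supporter with it.
\end{claimproof}

By the claim and our assumption on $\calS$, initially $p$ is not funded
and $p'$ is funded, as required. If $\calS$ contains an exact cover, then
we delete the at most $r$ set-projects outside it. The scan takes all the
remaining ones, so $p$ is funded and $p'$ is not. Conversely, suppose that
either goal is met after at most $r$ deletions. Then $p$ is funded (for
the destructive goal, by~(b)), and (a) gives an exact cover.
\end{proof}

\section{Adding Projects}

The arguments above depend only on which projects are present in the end.
So control by adding projects needs no new construction.

\subsection{\greedyAV and \greedyCost}

\begin{theorem}\label{thm:greedyadd}
For \greedyAV and \greedyCost with costs encoded in binary, both CCAC and
DCAC are \NP-complete, even if $|V|=2$ and there are two standard
projects, and regardless of the tie-breaking order.
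\end{theorem}

\begin{proof}
In the construction for Theorem~\ref{thm:greedydel}, we keep a single
guard-project. This guard and $p$ are standard, the number-projects are
the spoilers, and $r=k$. Any set $X$ of number-projects can be added, and
by Claim~\ref{clm:partition} the goal is met exactly if $\cost(X)=t$. In
particular, it is not met initially.
\end{proof}

\begin{theorem}\label{thm:algadd}
For \greedyAV and \greedyCost, if the costs are all equal or encoded in
unary, then weighted CCAC and DCAC can be solved in polynomial time, for
any tie-breaking order and even with weights encoded in binary.
\end{theorem}

\begin{proof}
We build the digraph from the proof of Theorem~\ref{thm:algdel} for
$P\cup Q$, with two changes. A standard project has no ``absent'' arcs.
For a spoiler $c_j$, the ``absent'' arcs have length $0$ and the
``present'' arcs have length $\omega(c_j)$. The paths now correspond to
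sets of added spoilers, and their lengths to the weights of these sets.
The acceptance test and the size bound are as before.
\end{proof}

\subsection{\phragmen and \equalShares}

\begin{theorem}\label{thm:propadd}
For \phragmen and \equalShares with a given tie-breaking order, both CCAC
and DCAC are \NP-complete, even if every project has cost one and exactly
three supporters.
\end{theorem}

\begin{proof}
In the construction for Theorem~\ref{thm:propdel}, we make the $r$
set-projects the spoilers. Whichever of them are added, at most $r$
projects are absent, so Claim~\ref{clm:cover} applies. Thus either goal is
met exactly if the funded set-projects form an exact cover. This is false
initially, and it is impossible if $\calS$ contains no exact cover. If
$\calS$ contains one, then we add its set-projects, and the scan takes
them all.
\end{proof}

\begin{remark}
\equalShares is often followed by a completion step that uses up leftover
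money. By Lemma~\ref{lem:scan}, our elections have none. So the
\NP-hardness in Theorems~\ref{thm:propdel} and~\ref{thm:propadd} also
holds under every completion method that does not change an outcome which
already spends the whole budget.
\end{remark}

\section{Conclusions}

The classification of candidate control for the four rules follows from
two reductions and one shortest-path computation. For \phragmen and
\equalShares, hardness arises already in elections where both rules do
nothing more than pack triples greedily. Like the constructions
of~\cite{FJK} for these two rules, ours chooses the tie-breaking order. It
would be interesting to find an equally short reduction in which no ties
occur.

\end{document}
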